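\documentclass{article}

\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\mex}{{\rm mex}}
\newcommand{\nim}{{\rm nim}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Interchangeable Modules in Node Kayles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Node Kayles, two players take turns deleting a vertex of a graph together with its neighbors, and the last player to move wins.
Kobayashi's kernel for this game replaces clique modules and independent modules by smaller ones.
We ask which replacements of one module by another are valid in every graph.
We show that the resulting equivalence classes, called types, correspond to the non-empty finite sets of non-negative integers, and we count them.
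Graphs with at most $n$ vertices have $2^{\Theta(n)}$ types, and those of modular-width at most three have exactly $n$.
Under any fixed bound $k \ge 4$ on the modular-width, the number of types lies between $2^{n^{1-o(1)}}$ and $2^{O(n/\log n)}$.
The same threshold governs the complexity of the game: deciding the winner is in NC for modular-width at most three, and P-complete for every fixed bound $k \ge 4$.
Moreover, the largest nimber is linear in $n$ already for modular-width four.
\end{abstract}

%=====================================================
\section{Introduction}\label{sec:intro}
{\em Node Kayles} is played by two players on an undirected graph.
A move picks a vertex and deletes it together with its neighbors, and the player who faces the empty graph loses.
We write {\sc Node Kayles} for the problem of deciding whether the first player wins.
Schaefer~\cite{Sch78} proved that it is PSPACE-complete.

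Several algorithms exploit the structure of the graph.
Bodlaender and Kratsch~\cite{BK02} solved the problem in polynomial time for bounded asteroidal number, and in $O(n^{1.631})$ time on $n$-vertex cographs.
Bodlaender et al.~\cite{BKT15} obtained the bound $O(1.6031^n)$ for general graphs.
Kobayashi~\cite{Kob20} proved fixed-parameter tractability with respect to vertex cover number and modular-width, and gave a kernel whose number of vertices is at most twice the neighborhood diversity.
This kernel rests on two rules.
A clique module may be replaced by one vertex, and an independent module by one or two vertices according to its parity.\footnote{The arXiv version of \cite{Kob20} states the second rule as always leaving two vertices. The parity has to be kept, as the proof given there assumes. The size of the kernel is not affected.}
Songsuwan~\cite{Son25} uses the second rule for pendant leaves.

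In this paper, we ask for {\em all} rules of this form.
Call two graphs {\em interchangeable} if exchanging one for the other as a module never changes the winner, and call the equivalence classes {\em types}.
Kobayashi's rules show that cliques and edgeless graphs have only two types between them.
How many types are there, and how does their number depend on the modular-width?
As far as we know, this question has not been studied.

We show that the type of a graph is exactly its {\em spectrum}, the set of nimbers of its options, and that every non-empty finite set is a spectrum.
No bound on the modular-width allows all types.
Our quantitative results are collected in the following table, which refers to graphs with at most $n$ vertices.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
modular-width & at most $3$ & at most $k$, for fixed $k \ge 4$ & unrestricted \\ \hline
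number of types & $n$ & $2^{n/2^{O(\sqrt{\log n})}}$ to $2^{O(n/\log n)}$ & $2^{\Theta(n)}$ \\
largest nimber & $\Theta(n^{\log_3 2})$, see \cite{BK02} & $\Theta(n)$ & $\Theta(n)$ \\
{\sc Node Kayles} & in NC & P-complete & PSPACE-complete \cite{Sch78}
\end{tabular}
\end{center}
Thus a module of modular-width three carries at most $\log n$ bits of information, whereas a module of modular-width four can carry $n^{1-o(1)}$ bits.
These bits can be read and written by further modules, which gives P-completeness.
In particular, the tractability result of \cite{Kob20} for modular-width has no NC counterpart unless $\mathrm{NC} = \mathrm{P}$.
The hardest result is the upper bound $2^{O(n/\log n)}$, which separates bounded modular-width from general graphs.
It does not match our lower bound.

The closest earlier work is the cograph algorithm of Bodlaender and Kratsch~\cite{BK02}.
The idea of computing the set of nimbers of the options, the formulas for disjoint union and join, and the bound $O(n^{\log_3 2})$ on the nimbers of cographs are theirs.
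Our Lemma~\ref{lem:subst} is the direct extension of those formulas, and Section~\ref{sec:cographs} refines their bound to an exact description.
The same sets are used for poset games (see \cite{FR15}).
Dailly et al.~\cite{DGH17} showed that nimbers are unbounded even on line graphs.
We are not aware of an earlier family on which the nimber of Node Kayles is linear in the number of vertices.

%=====================================================
\section{Preliminaries}\label{sec:preli}
Graphs are finite and simple, $|G|$ is the number of vertices of $G$, and $N[v]$ is the closed neighborhood of $v$.
We write $G + G'$ for the disjoint union and $G \vee G'$ for the join.
The interval $[a,b)$ consists of the integers $x$ with $a \le x < b$, and logarithms are binary unless indicated.
The symbol $\oplus$ denotes bit-wise exclusive or, and $S \oplus r = \{s \oplus r : s \in S\}$ is a {\em translate} of $S$.

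\subsection{Nimbers and Spectra}
For a finite set $S$, let $\mex(S)$ be the least non-negative integer outside $S$.

\begin{definition}
The {\em spectrum} and the {\em nimber} of a graph $G$ are defined recursively by
\[
S(G) = \{\nim(G - N[v]) : v \in V(G)\}, \qquad \nim(G) = \mex(S(G)).
\]
\end{definition}

By the Sprague--Grundy theory~\cite{Con76}, the first player wins on $G$ if and only if $\nim(G) > 0$, and $\nim(G + G') = \nim(G) \oplus \nim(G')$.
Clearly $\nim(G) \le |S(G)| \le |G|$, and hence $S(G) \subseteq [0, |G|)$.

\subsection{Modules}
Let $H$ be a graph on $\{1, \ldots, m\}$ and let $G_1, \ldots, G_m$ be non-empty graphs.
The {\em expansion} $H[G_1, \ldots, G_m]$ is obtained from $G_1 + \cdots + G_m$ by adding all edges between $G_i$ and $G_j$ whenever $i$ and $j$ are adjacent in $H$.
Each $G_i$ is a {\em module} of it.
A graph has {\em modular-width} at most $k$ if it is $K_1$, or an expansion with $2 \le m \le k$ of graphs of modular-width at most $k$.
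This class is closed under substituting its members for vertices.
The graphs of modular-width at most three are the {\em cographs}, that is, the graphs built from $K_1$ by disjoint unions and joins.

\begin{definition}
Non-empty graphs $M$ and $M'$ are {\em interchangeable} if, for every graph $H$ and every vertex $v$ of $H$, substituting $M$ for $v$ and substituting $M'$ for $v$ give games with the same winner.
The equivalence classes are called {\em types}.
\end{definition}

\begin{lemma}\label{lem:subst}
Let $G = H[G_1, \ldots, G_m]$.
For $I \subseteq \{1, \ldots, m\}$, let $G_I$ be the subgraph induced by the modules $G_i$ with $i \in I$, and let $g(I) = \nim(G_I)$. Then
\[
S(G_I) = \bigcup_{i \in I} \bigl( S(G_i) \oplus g(I \setminus N_H[i]) \bigr).
\]
Consequently $g(I) \le \sum_{i \in I} |S(G_i)|$, and $S(G)$ depends only on $H$ and the sets $S(G_i)$.
\end{lemma}
\begin{proof}
Playing a vertex $v$ of $G_i$ in $G_I$ leaves the disjoint union of $G_i - N[v]$ and $G_{I \setminus N_H[i]}$.
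This gives the formula and the inequality.
The last claim follows by induction on $|I|$.
\end{proof}

Let $P(A,B,C,D)$ be the expansion of the four-vertex path by $A, B, C, D$, in this order.
We use the following special cases of the lemma throughout:
\begin{align*}
S(A \vee B) &= S(A) \cup S(B),\\
S(A + B) &= (S(A) \oplus \nim(B)) \cup (S(B) \oplus \nim(A)),\\
S(P(A,B,C,D)) &= (S(A) \oplus \nim(C \vee D)) \cup (S(B) \oplus \nim(D))\\
&\qquad \cup (S(C) \oplus \nim(A)) \cup (S(D) \oplus \nim(A \vee B)).
\end{align*}

%=====================================================
\section{Types and Spectra}\label{sec:types}
In this section, we determine all types and count them for general graphs.
We begin with small graphs that imitate Nim heaps.

\begin{lemma}\label{lem:heap}
For every power of two $b$, there is a graph $Q_b$ of modular-width at most four with $2b-1$ vertices and $S(Q_b) = [0,b)$.
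\end{lemma}
\begin{proof}
Let $Q_1 = K_1$, $R_2 = 2K_1$, and $R_{2b} = P(K_1, R_b, K_1, R_b)$, so that $|R_b| = 2b-2$.
We claim that $S(R_b) = [1,b)$, which is clear for $b = 2$.
If it holds for $b$, then $\nim(R_b) = 0$ and $\nim(K_1 \vee R_b) = b$.
The four modules of $R_{2b}$ therefore contribute $\{b\}$, $[1,b)$, $\{1\}$, and $[b+1, 2b)$, which proves the claim.
For $b \ge 2$, take $Q_b = K_1 \vee R_b$.
\end{proof}

\begin{theorem}\label{thm:nimber}
For every $g \ge 1$, some graph of modular-width at most four has nimber $g$ and fewer than $2g$ vertices.
Every graph with nimber $g$ has at least $\lfloor 3g/2 \rfloor$ vertices.
\end{theorem}
\begin{proof}
For the first claim, take the disjoint union of the graphs $Q_b$ over the powers $b$ in the binary expansion of $g$.
For the second, consider a play through the nimbers $g, g-1, \ldots, 0$.
A move that deletes only one vertex deletes an isolated vertex, so it changes only the last bit of the nimber.
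Hence each of the $\lfloor g/2 \rfloor$ moves from an even nimber deletes at least two vertices.
\end{proof}

The next proof glues copies of a graph along the lines of a grid, a standard way to make all neighborhoods alike.

\begin{lemma}\label{lem:universal}
Every non-empty finite set of non-negative integers is a spectrum.
\end{lemma}
\begin{proof}
By taking joins, it suffices to realize a singleton $\{s\}$.
By Theorem~\ref{thm:nimber}, some graph has $s$ in its spectrum.
Let $F$ be such a graph with fewest vertices, and identify $V(F)$ with $\mathbb{Z}_m$.
For $x \in \mathbb{Z}_m^m$ and a coordinate $1 \le i \le m$, let $f_i(x) = i + \sum_j x_j \in \mathbb{Z}_m$.
Define $G$ on $\mathbb{Z}_m^m$ as follows: distinct $x$ and $y$ are non-adjacent if and only if they differ in exactly one coordinate $i$, and $f_i(x)$ and $f_i(y)$ are non-adjacent in $F$.

The non-neighbors of $x$ in direction $i$ induce a copy of $F - N[f_i(x)]$, and non-neighbors in different directions are adjacent.
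Thus $G - N[x]$ is the join of the graphs $F - N[v]$ over all $v \in V(F)$.
One of these has nimber $s$, so its spectrum contains $[0,s)$.
By minimality, none has $s$ in its spectrum.
Hence $\nim(G - N[x]) = s$ for every $x$.
\end{proof}

\begin{theorem}\label{thm:types}
Two non-empty graphs are interchangeable if and only if they have the same spectrum.
Hence types correspond bijectively to non-empty finite sets of non-negative integers.
\end{theorem}
\begin{proof}
Equal spectra suffice by Lemma~\ref{lem:subst}.
Conversely, suppose that $s \in S(M) \setminus S(M')$.
Take $A$ with spectrum $[0,s)$ and $B$ with nimber $s$, both empty if $s = 0$.
Then $\nim(M' \vee A) = s < \nim(M \vee A)$.
So the first player loses on $(M' \vee A) + B$ and wins on $(M \vee A) + B$.
The last claim follows from Lemma~\ref{lem:universal}.
\end{proof}

\begin{theorem}\label{thm:general}
For $n \ge 5$, the graphs with at most $n$ vertices have at least $2^{n/10}$ and at most $2^n$ types.
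\end{theorem}
\begin{proof}
The upper bound holds since all these spectra lie in $[0,n)$.
Let $b$ be the largest power of two with $5b \le n$, and let $Z \subseteq [0,b)$.
Take disjoint copies $Q$ and $Q'$ of $Q_b$.
For each $z \in Z$, choose a vertex $u_z$ of $Q$ with $\nim(Q - N[u_z]) = z$.
Add a clique $\{c_z : z \in Z\}$, and make $c_z$ adjacent to $N_Q[u_z]$ and to all of $Q'$.
The resulting graph $G$ has fewer than $5b$ vertices.

Playing $c_z$ gives the nimber $z$.
Playing in $Q'$ deletes the clique and gives $b \oplus s \ge b$ for some $s < b$.
After playing a vertex $u$ of $Q$, the graph $Q'$ is a module whose non-neighbors induce $Q - N[u]$, which has some nimber $r < b$.
The spectrum of this position contains $[0,b) \oplus r = [0,b)$, so its nimber is at least $b$.
Therefore $S(G) \cap [0,b) = Z$, and we obtain $2^b \ge 2^{n/10}$ types.
\end{proof}

This also settles the count for the other two parameters of \cite{Kob20}.

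\begin{corollary}
The graphs of neighborhood diversity at most $k$ have $2^{\Theta(k)}$ types, and so do the graphs of vertex cover number at most $k$.
\end{corollary}
\begin{proof}
Both parameters are at most the number of vertices, which gives the lower bounds.
A graph of neighborhood diversity at most $k$ is an expansion of at most $k$ cliques and edgeless graphs.
Each of these has the spectrum of $K_1$ or of $2K_1$, so the whole graph has the spectrum of a graph with at most $2k$ vertices.

A graph with a vertex cover of size $k$ has nimber at most $2k+1$, by induction on $k$.
Indeed, without isolated vertices every move deletes a vertex of the cover, so the nimber is at most $2k$, and isolated vertices affect only the last bit.
Hence all spectra lie in $[0, 2k+2)$.
\end{proof}

%=====================================================
\section{Cographs and Spectra}\label{sec:cographs}
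In this section, we show that the spectrum of a cograph is described by one ternary number.
For a power of two $X$, an {\em $X$-block} is an interval $[aX, (a+1)X)$ with $a \ge 0$ an integer, called its {\em index}.
Every translation $x \mapsto x \oplus r$ permutes the $X$-blocks, and it fixes each of them if $r < X$.

Let $D_j(g) = [2^j, 2^{j+1}) \oplus g$.
This is the $2^j$-block of the integers whose highest bit differing from $g$ is bit $j$.
For a positive integer $x$ with ternary digits $x_0, x_1, \ldots$, define
\[
\gamma(x) = \sum_{j : x_j = 1} 2^j, \qquad C(x) = \bigcup_{j : x_j \ne 0} D_j(\gamma(x)).
\]
The set $C(x)$ omits $\gamma(x)$.
It contains every smaller integer, since such an integer first differs from $\gamma(x)$ at a bit $j$ with $x_j = 1$.
Thus $\mex(C(x)) = \gamma(x)$, and it follows that $C(x)$ determines $x$.

\begin{lemma}\label{lem:ternary}
Let $S(A) = C(x)$ and $S(B) = C(y)$.
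Then each of $S(A + B)$ and $S(A \vee B)$ equals $C(z)$ for some $z \le x + y$, which can be computed from $x$ and $y$ in time linear in their number of digits.
\end{lemma}
\begin{proof}
The set $S(A+B)$ is the union of the blocks $D_j(\gamma(x) \oplus \gamma(y))$ with $x_j + y_j > 0$.
So we take $z_j = 0$ if $x_j + y_j = 0$, $z_j = 1$ if $x_j + y_j$ is odd, and $z_j = 2$ otherwise.
Then $z_j \le x_j + y_j$ for all $j$.

For the join, we consider $C(x) \cup C(y)$.
If $\gamma(x) = \gamma(y)$, take $z_j = \max(x_j, y_j)$.
Otherwise let $i$ be the highest bit where they differ, say $y_i = 1$ and $x_i \in \{0, 2\}$.
For $j > i$ we have $D_j(\gamma(x)) = D_j(\gamma(y))$, and for $j < i$ we have $D_j(\gamma(x)) \subseteq D_i(\gamma(y)) \subseteq C(y)$.
If $x_i = 0$, we can therefore take $z_j = \max(x_j, y_j)$ for $j > i$ and $z_j = y_j$ for $j \le i$.

Suppose that $x_i = 2$, and let $l > i$ be least with $x_l = y_l = 0$.
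The blocks $D_i(\gamma(x))$ and $D_j(\gamma(y))$, $i \le j < l$, cover the $2^l$-block containing $\gamma(y)$.
Hence we take $z_j = \max(x_j, y_j)$ for $j > l$, $z_l = 1$, and $z_j = 0$ for $j < l$.
For $i < j < l$, the digits $x_j$ and $y_j$ are both $1$ or one of them is $2$.
Since $x_i + y_i = 3$, we get
\[
\sum_{j<l} (x_j + y_j) 3^j \ge 3^{i+1} + 2\sum_{i<j<l} 3^j = 3^l,
\]
and so $z \le x + y$.
\end{proof}

\begin{theorem}\label{thm:cographs}
The spectra of the cographs with at most $n$ vertices are exactly $C(1), \ldots, C(n)$.
In particular, these graphs have exactly $n$ types.
Moreover, {\sc Node Kayles} on cographs is in {\rm NC}.
\end{theorem}
\begin{proof}
As $S(K_1) = C(1)$, Lemma~\ref{lem:ternary} shows that no other spectrum occurs.
Conversely, we build a cograph $G_x$ with $x$ vertices and spectrum $C(x)$, starting from $G_1 = K_1$.
If $x$ is not a power of three, take the disjoint union of $x_j$ copies of $G_{3^j}$ for every $j$.
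If $x = 3^j > 1$, take $K_1 \vee G_{x-1}$.
This works because $C(3^j - 1) = [1, 2^j)$ and $C(3^j) = [0, 2^j)$.

An expression for a given cograph in terms of unions and joins can be computed in NC~\cite{He93}.
By Lemma~\ref{lem:ternary}, it remains to evaluate an expression with values in $\{1, \ldots, n\}$.
Parallel tree contraction~\cite{MR85} does this in NC, since every unary function on this domain can be stored as a table with $n$ entries.
\end{proof}

Since $\gamma(x) \ge 2^j$ requires $x \ge 3^j$, and $\gamma(3^j) = 2^j$, we recover the order $n^{\log_3 2}$ of the largest nimber of a cograph.

%=====================================================
\section{Modular-Width Four and Spectra}\label{sec:four}
In this section, we construct many spectra with modular-width four.
To move a spectrum far to the right, we need other modules that produce a large nimber, and these add their own elements to the spectrum.
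The idea is to confine those elements to every second block.

\begin{lemma}\label{lem:even}
For every even $d \ge 2$, there are graphs $E_d$ and $O_d$ of modular-width at most four whose spectra are the even and the odd integers in $[0,d)$, respectively.
They satisfy $|E_d| \le d^2$ and $|O_d| \le d^2 + 1$.
\end{lemma}
\begin{proof}
Let $E_2 = K_1$ and $O_d = E_d + K_1$.
If $E_d$ has the stated spectrum, then $\nim(E_d) = 1$, so $O_d$ has the stated spectrum as well.
For $d \ge 4$, write $d = c + a$, where $c$ is a power of two and $2 \le a \le c$, and let
\[
E_d = P(E_a, O_a, O_c, E_c).
\]
The four spectra are translated by $c$, $1$, $1$, and $a$.
The first gives the even integers in $[c, c+a)$, and the third gives those in $[0,c)$.
The second adds nothing new.
Neither does the fourth, which repeats the third if $a < c$ and the first if $a = c$.

We have $|E_d| = 2|E_a| + 2|E_c| + 2$.
By induction, $|E_c| \le c^2/2 - 1$ for powers of two, and then $|E_d| \le 2a^2 + c^2 \le d^2$.
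\end{proof}

\begin{lemma}\label{lem:place}
Let $b$ be a power of two and let $d \ge 3$ be odd.
Let $M$ be a graph of modular-width at most four with $S(M) \subsetneq [0,b)$.
Then there is a graph $\Pi(M,b,d)$ of modular-width at most four, with at most $|M| + 5d^2 b$ vertices, whose spectrum is
\[
\{db + s : s \in S(M)\} \cup \{x \in [0, db) : \lfloor x/b \rfloor \text{ is even}\}.
\]
\end{lemma}
\begin{proof}
Substituting $Q_b$ for every vertex of a graph replaces each element $a$ of its spectrum by the $b$-block of index $a$, and so multiplies the nimber by $b$.
This follows from Lemma~\ref{lem:subst} by induction.
Let $E$ and $O$ be obtained in this way from $E_{d+1}$ and $O_{d-1}$, and let $\Pi(M,b,d) = P(M, Q_b, E, O)$.
We have
\[
\nim(E \vee O) = db, \qquad \nim(O) = 0, \qquad \nim(M) < b, \qquad \nim(M \vee Q_b) = b.
\]
So $M$ contributes the first set of the statement and $E$ the second, while $Q_b$ and $O$ contribute subsets of the second.
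The number of added vertices is at most $(2b-1)(2d^2+4) \le 5d^2 b$.
\end{proof}

\begin{theorem}\label{thm:lower}
The graphs of modular-width at most four with at most $n$ vertices have at least $2^{n/2^{O(\sqrt{\log n})}}$ types.
\end{theorem}
\begin{proof}
Let $t \ge 2$, $\rho = 2^t$, and $b_i = 2\rho^i$.
We construct families $\mathcal{F}_i$ of graphs with at most $5\rho^2 b_i$ vertices, whose spectra are distinct proper subsets of $[0, b_i)$.
Let $\mathcal{F}_0 = \{K_1, 2K_1\}$.
A member of $\mathcal{F}_{i+1}$ is the join of the graphs $\Pi(M_d, b_i, d)$ for $d = 3, 5, \ldots, \rho - 1$, where each $M_d \in \mathcal{F}_i$ is chosen freely.
Its spectrum lies in $[0, b_{i+1})$, misses the $b_i$-block of index $1$, and contains a copy of $S(M_d)$ and nothing else in the block of index $d$.
It has at most $(\rho/2) \cdot 10\rho^2 b_i = 5\rho^2 b_{i+1}$ vertices.

Hence $\log |\mathcal{F}_t| = (\rho/2 - 1)^t \ge 2^{t^2 - 2t}$, and the members of $\mathcal{F}_t$ have at most $10 \cdot 2^{t^2 + 2t}$ vertices.
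Choose the largest $t$ for which this is at most $n$.
Then $t^2 - 2t \ge \log n - O(\sqrt{\log n})$.
\end{proof}

%=====================================================
\section{Bounded Modular-Width and Spectra}\label{sec:upper}
In this section, we prove that bounded modular-width allows only $2^{O(n/\log n)}$ types.
The reason is that gaps in a spectrum force the translated spectra of submodules to overlap, and the total overlap is $O(n)$.
A spectrum with many gaps forces new overlap at many different scales.

Let $G$ have at most $n$ vertices and modular-width at most $k$.
Fix a rooted tree describing its construction.
The leaves are the vertices of $G$, and every internal node $u$ has at most $k$ children and represents an expansion $G_u$ of their graphs.
Write $S_u = S(G_u)$.
By Lemma~\ref{lem:subst}, $S_u$ is the union of the translates $S_v \oplus r_v$ over the children $v$ of $u$.
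Here the {\em shift} $r_v$ equals $g(I)$ for a set $I$ of siblings of $v$.

The {\em value in $u$} of a vertex $x$ of $G_u$ is $\nim(G_u - N[x])$.
Thus $S_u$ is the set of values in $u$, and passing from $v$ to its parent translates all values by $r_v$.
Two nodes are {\em incomparable} if neither is an ancestor of the other, in which case their graphs are disjoint.

Below, $X$, $Y$, $b$, and $B$ are powers of two.
A block is {\em full} in a set if it is contained in the set, {\em empty} if it is disjoint from it, and {\em partial} otherwise.
A node $u$ is {\em $X$-small} if $k|S_u| \le X$, and {\em $X$-large} otherwise.
Ancestors of $X$-large nodes are $X$-large, and an $X$-large node $u$ has $|G_u| > X/k$.
If $X \ge k$, all leaves are $X$-small.

\begin{lemma}\label{lem:small}
If $u$ is $X$-small, or if all its children are, then $S_u \subseteq [0,X)$.
\end{lemma}
\begin{proof}
For a leaf, $S_u = \{0\}$.
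Otherwise all children are $X$-small.
Their spectra lie in $[0,X)$ by induction, and their shifts are at most $(k-1)X/k < X$ by Lemma~\ref{lem:subst}.
\end{proof}

Applied to the root, the lemma gives $\max S(G) < 2k|S(G)|$.
So every graph of type $\{s\}$ has modular-width greater than $s/2$, and no bound on the modular-width allows all types.

An {\em $X$-chain} is a sequence of nodes $v_0, \ldots, v_s$ in which each $v_{i-1}$ is the only $X$-large child of $v_i$.
We call the vertices of $G_{v_s}$ outside $G_{v_0}$ {\em new}.

\begin{lemma}\label{lem:chain}
Let $v_0, \ldots, v_s$ be an $X$-chain.
The shifts of $v_0, \ldots, v_{s-1}$ are less than $X$, so every $X$-block that is full (or non-empty) in $S_{v_0}$ remains so in $S_{v_s}$.
Moreover, no new vertex has its value in $v_s$ beyond the $k$-th non-full $X$-block of $S_{v_s}$.
\end{lemma}
\begin{proof}
Let $v$ be the only $X$-large child of $u$, and let $I$ be a set of children of $u$.
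If $v \notin I$, then $g(I) \le (k-1)X/k < X$.
In particular $r_v < X$.
If $v \in I$, then $g(I)$ is the mex of the union of a set $S_v \oplus r$ with $r < X$ and at most $k-1$ other sets.
By Lemma~\ref{lem:small}, each of the others lies in a single $X$-block, so one of the first $k$ non-full blocks of $S_v$ remains non-full.

In both cases, $g(I)$ is not beyond the $k$-th non-full block of $S_v$.
For a sibling $w$ of $v$, the set $S_w \oplus r_w$ lies in the block containing $r_w$, so it is not beyond that block either.
As we move up the chain, values stay in their blocks, and the $k$-th non-full block can only move to the right.
\end{proof}

From now on, we assume that $k$ is a power of two, which affects only constant factors.
Fix $b \ge k$.
For a node $u$, let $a(u)$ and $p(u)$ be the numbers of non-empty and of partial $b$-blocks of $S_u$, and let $h(u)$ be one plus the index of its last non-empty $b$-block.
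The {\em defect} of $u$ is
\[
\delta(u) = h(u) - a(u) + p(u)/2.
\]
That is, among the first $h(u)$ blocks, each empty block counts $1$ and each partial block counts $1/2$.
Let $A(y)$ be the maximum number of pairwise incomparable nodes of defect at least $y$.

\begin{lemma}\label{lem:defect}
The sum of $yA(y)$ over $y = 2k, 4k, 8k, \ldots$ is at most $20k^2 n/b$.
\end{lemma}
\begin{proof}
In this proof, blocks, chains, and the words large and small refer to $b$.
Call a large node a {\em junction} if its number of large children is not one.
The tree of large nodes has at most $kn/b$ leaves, so the number $J$ of junctions is at most $2kn/b$.
The {\em loss} of a junction $u$ is $\lambda(u) = \sum_v a(v) - a(u) \ge 0$, where $v$ ranges over its children.

We first bound the total loss.
The large nodes are partitioned into $J$ maximal chains $v_0, \ldots, v_s$, each starting at a junction and ending at the root or at a child of a junction.
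Consider a block that is empty in $S_{v_0}$ but not in $S_{v_s}$.
By Lemma~\ref{lem:chain}, it is either filled by the values of at least $b$ new vertices, or is one of the first $k$ non-full blocks of $S_{v_s}$.
Different chains have disjoint sets of new vertices, so the differences $a(v_s) - a(v_0)$ add up to at most $kJ + n/b$.
The junctions have at most $kJ$ small children, each with $a(v) = 1$.
Therefore
\[
\sum_u \lambda(u) \le 2kJ + n/b \le 5k^2 n/b.
\]

Next, we select a child $u^*$ of every large node $u$.
If $u$ is not a junction, let $u^*$ be its large child.
Then
\begin{equation}\label{eq:chainstep}
\delta(u) \le \max(\delta(u^*), k).
\end{equation}
Indeed, if $h(u) = h(u^*)$, the defect does not increase, by the first part of Lemma~\ref{lem:chain}.
Otherwise the last non-empty block contains the value of a new vertex, so at most $k$ of the first $h(u)$ blocks are non-full.

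If $u$ is a junction, choose $u^*$ with $\max S_u \in S_{u^*} \oplus r$, where $r = r_{u^*}$.
Since $x \oplus y \le x + y$, we have $h(u) \le h(u^*) + \lfloor r/b \rfloor$.
The interval $[0,r)$ is covered by translates of spectra of siblings of $u^*$, at most one for each sibling.
Each block inside $[0,r)$ is full in one of these translates or partial in at least two.
Hence
\[
\lfloor r/b \rfloor \le \sum_{v \ne u^*} \bigl(a(v) - p(v)/2\bigr).
\]
Together with $p(u) \le \sum_v p(v)$, this gives
\begin{equation}\label{eq:junctionstep}
\delta(u) \le \delta(u^*) + \lambda(u).
\end{equation}

The edges $uu^*$ form disjoint downward paths, each ending at a small node, and small nodes have defect at most $1/2$.
Let $\Lambda(W)$ be the total loss of the junctions on such a path $W$.
By (\ref{eq:chainstep}) and (\ref{eq:junctionstep}), every node on $W$ has defect at most $k + \Lambda(W)$.
Thus incomparable nodes of defect at least $y \ge 2k$ lie on distinct paths with $\Lambda(W) \ge y/2$.
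A path contributes at most $4\Lambda(W)$ to the sum in the statement, and the lemma follows.
\end{proof}

Let $2^L$ be the least power of two that is at least $n$.
For $X \le 2^L$, let $U(X)$ be the total length of the partial $X$-blocks of $S(G)$.
A block containing a partial block is partial, so $U$ is non-decreasing.
Also $U(X) \le 2^L < 2n$.
We now show that $U$ cannot stay large and almost constant for many scales.
The proof starts with the usual selection of maximal dyadic intervals.

\begin{lemma}\label{lem:scales}
If $k \le b \le B \le 2^L$ and $U(B) \le \frac{9}{8} U(b)$, then $U(b) \cdot (1 + \log(B/b)) = O(k^4 n)$.
\end{lemma}
\begin{proof}
Assume $U(b) > 0$.
Call a block of length between $b$ and $B$ {\em solid} if at least a quarter of its $b$-blocks are full in $S(G)$.
Call a partial $b$-block of $S(G)$ {\em good} if it lies in no solid block.
The maximal solid blocks that contain a partial $b$-block are disjoint and lie in partial $B$-blocks.
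The full $b$-blocks inside partial $B$-blocks have total length at most $U(B) - U(b) \le U(b)/8$.
So those solid blocks have total length at most $U(b)/2$, and the good blocks have total length at least $U(b)/2$.

Call a vertex {\em good} if its value in the root lies in a good block, and call a node $u$ {\em good} if $G_u$ has a good vertex.
For $16k^2 b \le X \le B$, let $T_X$ be the set of $X$-large nodes that are good or have a good parent.
This set is closed under taking ancestors, so it forms a tree.
Let $\ell_X$ be its number of leaves. We claim that
\begin{equation}\label{eq:cover}
U(b) \le X + 8kX\ell_X.
\end{equation}
If $T_X$ is empty, the root is $X$-small, and (\ref{eq:cover}) follows from Lemma~\ref{lem:small}.
Otherwise, note that a node with a child in $T_X$ is good, so all its $X$-large children are in $T_X$.
Hence $T_X$ is partitioned into at most $2\ell_X$ $X$-chains, each starting at a leaf or a branching node of $T_X$.

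The lowest $X$-large ancestor of a good vertex lies on one of these chains $v_0, \ldots, v_s$.
If it is $v_0$, the vertex belongs to one of at most $k$ $X$-small children of $v_0$, and the values of each such child lie in a single $X$-block.
Otherwise the vertex is new.
Its value in the root lies in a non-full $X$-block, so the same is true of its value in $v_s$.
By Lemma~\ref{lem:chain}, this leaves at most $k$ possible blocks.
Each chain thus accounts for at most $2k$ $X$-blocks, and these cover all good blocks.
So $U(b)/2 \le 4kX\ell_X$, which proves (\ref{eq:cover}).

It remains to bound $\sum_X X\ell_X$.
A leaf $u$ of $T_X$ that is not good has a good parent.
The nodes that are not good and have a good parent are pairwise incomparable, and they do not depend on $X$.
Such a node is $X$-large only for $X < k|G_u|$, so these leaves contribute at most $2kn$.

Now let $u$ be a good leaf of $T_X$.
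All its children are $X$-small.
If $Y$ is least with $S_u \subseteq [0,Y)$, then $X/k < Y \le X$ by Lemma~\ref{lem:small}, and so $b < Y \le B$.
The values in the root of the vertices of $G_u$ form a translate of $S_u$ inside one $Y$-block.
That block contains a good block, so it is not solid.
Hence fewer than $Y/(4b)$ $b$-blocks are full in $S_u$, whereas $h(u) > Y/(2b)$.
It follows that $\delta(u) \ge Y/(8b) \ge X/(8kb) \ge 2k$.
By Lemma~\ref{lem:defect}, the good leaves contribute at most
\[
\sum_X X \cdot A\Bigl(\frac{X}{8kb}\Bigr) \le 8kb \cdot \frac{20k^2 n}{b} = 160k^3 n.
\]

Summing (\ref{eq:cover}) over $X$ gives $U(b) \cdot (1 + \log(B/b) - \log(16k^2)) \le 2B + 8k(2kn + 160k^3 n)$.
Since $U(b)$ and $B$ are less than $2n$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
The graphs of modular-width at most $k$ with at most $n$ vertices have $2^{O(k^4 n/\log n)}$ types.
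\end{theorem}
\begin{proof}
We may assume $k \le 2^{L/2}$, as otherwise the bound $2^n$ suffices.
Fix $j$ with $k \le 2^j \le 2^L$ and $U(2^j) > 0$.
Group the exponents $i = j, \ldots, L$ according to the integer $q \ge 0$ with
\[
(9/8)^q \le U(2^i)/U(2^j) < (9/8)^{q+1}.
\]
Each group is an interval.
By Lemma~\ref{lem:scales}, it has $O((8/9)^q k^4 n/U(2^j))$ members.
Summing over $q$, we obtain
\[
U(2^j) = O\Bigl(\frac{k^4 n}{L - j + 1}\Bigr).
\]
For $2^j < k$, the same bound follows from $U(2^j) \le U(k)$ and $\log k \le L/2$.
The total number of partial blocks of length at most $2^L$ is therefore
\[
\sum_{j=1}^{L} \frac{U(2^j)}{2^j} = O\Bigl(\frac{k^4 n}{\log n}\Bigr).
\]
To describe $S(G)$, state whether $[0, 2^L)$ is empty, full, or partial, and in the last case describe both halves recursively.
This takes $O(k^4 n/\log n)$ symbols from an alphabet of size three.
\end{proof}

%=====================================================
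\section{P-Completeness with Modular-Width Four}\label{sec:pcomplete}
In this section, we use a module as the memory of a computation.
All graphs constructed here have modular-width at most four.

Let $Z$ be a non-empty finite set of integers $z \ge 6$ with $z \equiv 2, 3 \pmod 4$.
Let $F(Z)$ be the join of the graphs $\Pi(M_z, 2, \lfloor z/2 \rfloor)$ for $z \in Z$, where $M_z = K_1$ for even $z$ and $M_z = 2K_1$ for odd $z$.
By Lemma~\ref{lem:place},
\[
S(F(Z)) = Z \cup \{x \in [0, \max Z) : x \equiv 0, 1 \pmod 4\}.
\]

Fix a power of two $m \ge 4$.
For $T \subseteq [0, m-1)$ with $0 \in T$, let
\[
\Sigma(T) = [0, 4m) \setminus \{4t + 3 : t \notin T\}.
\]
A graph {\em stores} $T$ if its spectrum is $\Sigma(T)$.
For $1 \le i \le m-2$, define the {\em reader}
\[
A_i = F(\{4t+3 : 1 \le t \le m-2,\ t \ne i\}).
\]
If $G$ stores $T$, then
\begin{equation}\label{eq:read}
\nim(G \vee A_i) = 4p + 3, \quad \text{where } p = i \text{ if } i \notin T \text{ and } p = m-1 \text{ if } i \in T.
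\end{equation}

\begin{lemma}\label{lem:write}
Suppose that $G$ stores $T$, and let $i, j \in [1, m-1)$ be distinct.
Let $D = F(\{4(i \oplus j) + 3\})$.
Then $P(G, A_i, E_4, D) + Q_2 + K_1$ stores $T \cup \{j\}$ if $i \notin T$, and stores $T \cup \{i \oplus j \oplus (m-1)\}$ if $i \in T$.
\end{lemma}
\begin{proof}
Let $G' = P(G, A_i, E_4, D)$, and let $p$ be as in (\ref{eq:read}).
We have $S(E_4) = \{0,2\}$, $\nim(D) = 2$, and $\nim(E_4 \vee D) = 3$. Hence
\[
S(G') \oplus 3 = \Sigma(T) \cup (S(A_i) \oplus 1) \cup (\{0,2\} \oplus \nim(G) \oplus 3) \cup (S(D) \oplus 4p).
\]
All four sets lie in $[0, 4m)$, so only their elements congruent to $3$ modulo $4$ matter.
The second set has none, since $S(A_i)$ has no element congruent to $2$.
The third has none, since $\nim(G) \equiv 3 \pmod 4$.
The fourth has exactly one, namely $4(i \oplus j \oplus p) + 3$.
Thus $S(G') = \Sigma(T') \oplus 3$ with $T' = T \cup \{i \oplus j \oplus p\}$.
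This is the set in the statement, and $m - 1 \notin T'$.

It follows that $\nim(G')$ is a multiple of four less than $4m$.
The graph $Q_2 + K_1$ has spectrum $\{0,1,2\}$ and nimber $3$.
Adding it to $G'$ gives the spectrum $\Sigma(T') \cup (\{0,1,2\} \oplus \nim(G')) = \Sigma(T')$.
\end{proof}

\begin{theorem}\label{thm:pcomplete}
For every fixed $k \ge 4$, {\sc Node Kayles} on graphs of modular-width at most $k$ is {\rm P}-complete under logarithmic-space reductions.
\end{theorem}
\begin{proof}
Membership in P is shown in \cite{Kob20}.
We reduce from the evaluation of a topologically ordered circuit of binary NAND gates, which is P-complete~\cite{GHR95}.
Number the inputs and gates $2, 4, \ldots, 2q$ in this order, with output $o = 2q$, and let $m$ be the least power of two with $m \ge 2q + 2$.
The graph
\[
Q_4 \vee F(\{4t + 2 : 1 \le t < m\} \cup \{4t + 3 : t \text{ is a true input}\})
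\]
stores the set consisting of $0$ and the true inputs.

For each gate $j$ in turn, with predecessors $i$ and $i'$, apply Lemma~\ref{lem:write} to $(i,j)$ and then to $(i',j)$.
This inserts $j$ exactly when $i$ or $i'$ is absent from the stored set.
Every other inserted number is odd, since $i$, $i'$, and $j$ are even and $m-1$ is odd.
By induction, the positive even numbers stored by the final graph $G$ are the true inputs and gates.
By (\ref{eq:read}), $\nim(G \vee A_o) = 4o + 3$ if and only if the output is false.
As $E_{4o+4} \vee O_{4o+2}$ has nimber $4o+3$, the first player wins on
\[
(G \vee A_o) + (E_{4o+4} \vee O_{4o+2})
\]
if and only if the output is true.

The recursion for $E_d$ has depth $O(\log d)$ and bounded branching.
Its vertices can therefore be named by words of length $O(\log d)$, and adjacency is decided by the first position where two names differ.
The graphs $O_d$ and $F(Z)$ inherit such names.
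Finally, a vertex is adjacent to a vertex added at a later stage exactly when the latter belongs to the reader of that stage.
Hence the graph has polynomial size and can be written down in logarithmic space.
\end{proof}

%=====================================================
\section{Concluding Remarks}\label{sec:concl}
We have determined all valid replacements of one module by another in Node Kayles and estimated the number of types.
Three things change when the four-vertex path is allowed as a quotient.
The number of types grows from $n$ to $2^{n^{1-o(1)}}$, the largest nimber becomes linear, and the problem becomes P-complete.
Still, graphs of bounded modular-width have only $2^{o(n)}$ types, against $2^{\Theta(n)}$ for all graphs.

Two gaps remain.
For fixed $k \ge 4$, we place the logarithm of the number of types only between $n/2^{O(\sqrt{\log n})}$ and $O(n/\log n)$.
Also, by Theorem~\ref{thm:nimber}, the smallest graph with nimber $g$ has between $\lfloor 3g/2 \rfloor$ and $2g-1$ vertices, and we do not know the right constant.

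\end{document}
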